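# A Phase Transition for Relaxed Conditional Wasserstein Distances with Applications in Bayesian OT Flow Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional optimal transport plans are computed from $n$ samples by solving an assignment problem in which moving the observation $y\in\mathbb R^d$ is penalized with a large weight $\beta_n$. For general measures, convergence was known only if $\beta_n$ grows at some unspecified, sufficiently slow rate. We determine the admissible growth. If $1\ll\beta_n\ll n^{2/d}$, the empirical plans converge to conditional optimal plans, with no regularity assumption on the measures. For observations with a density, this is sharp: from $\beta_n\asymp n^{2/d}$ on, every limit is absolutely continuous with respect to the random coupling, and beyond this scale the limit is the random coupling itself. For the matching used in Bayesian OT flow matching, we also identify the critical limit. It solves a regularized conditional transport problem, whose regularizer is defined by permutations of a Poisson process and becomes the total variation distance as $d\to\infty$. Consequently, for continuous inverse problems, the minimal flow matching loss vanishes in the limit if and only if $\beta_n=o(n^{2/d})$.

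## 1 Introduction

Consider a Bayesian inverse problem $Y=f(X)+\Xi$ with unknown $X\in\mathbb R^m$ and observation $Y\in\mathbb R^d$. A conditional generative model transports a latent variable $Z$ to the posterior $P_{X|Y=y}$ for each $y$. Chemseddine, Hagemann, Steidl and Wald (2025) describe the optimal such transport by the conditional Wasserstein distance

$$W_{2,Y}^2(P_{Y,Z},P_{Y,X})=\mathbb E_{y\sim P_Y}\big[W_2^2(P_{Z|Y=y},P_{X|Y=y})\big],$$

whose couplings leave $y$ fixed. When $Y$ is continuous, a batch contains one sample per observation, so this constraint only admits the random pairing of latent and data points. They therefore replace the constraint by the cost

$$\|z-x\|^2+\beta\|y-y'\|^2$$

and train a flow on the optimal transport (OT) matching of each batch for this cost.

The method sits between two limits that do not commute. If first the batch size $n$ and then $\beta$ tends to infinity, one obtains conditional OT. In the opposite order one obtains the random coupling. Both facts are shown in Section 6 of their paper, where convergence is proved along a diagonal subsequence. This leaves open which pairs $(n,\beta)$ work, and what the method computes for the others.

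We answer both questions. If $P_Y$ has a density and $\beta_n\to\infty$, the outcome depends on $\lambda=\lim\beta_nn^{-2/d}$:

| $\lambda=0$ | $0<\lambda<\infty$ | $\lambda=\infty$ |
|---|---|---|
| conditional OT | regularized conditional OT | random coupling |

**Contributions**

- We prove consistency for $\beta_n=o(n^{2/d})$, assuming only second moments of $X$ and $Z$. We show that this condition is sharp for every observation density. Both results hold whether source and target share their observations or are sampled independently.
- For shared observations, we give a necessary and sufficient condition for arbitrary $P_Y$, including discrete and singular laws.
- For shared observations, we derive the variational problem at the critical scale. We compare its regularizer with a power divergence of exponent $1+2/d$ and compute its limit as $d\to\infty$.
- We characterize when the minimal loss of Bayesian OT flow matching tends to zero.

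**Related work** The weighted cost goes back to Carlier et al. (2010), who let the weight diverge for fixed measures. Hosseini et al. (2025), Kerrigan et al. (2024) and Chemseddine et al. (2025) use it for conditional sampling. Zeng and Bura (2026, Proposition 6.1) prove consistency of the empirical plans for sufficiently slow weight sequences. Baptista et al. (2024) derive a scaling of the weight for a parametric Gaussian estimator and use it as a heuristic in other cases. Cheng and Schwing (2025) study the weight experimentally. Park et al. (2026) obtain minimax rates for other estimators under Hölder conditions, and Boïté et al. (2026) analyze expected batch plans without conditioning. We know of no earlier sharp growth condition for the weight, nor of a description of the critical limit.

Our proofs draw on several classical ideas. Consistency combines the parametrization of monotone sets by Minty (1962) with a reduction to continuous kernels in the spirit of Stone (1977). The critical limit uses subadditivity and boundary functionals, as in Euclidean matching (Yukich, 1998; Barthe and Bordenave, 2013). The main difficulty there is to show that a free boundary does not lower the limiting cost. We settle this for our problem by constructing dual solutions of sublinear growth, modeled on the correctors of stochastic homogenization (Jikov et al., 1994). The limit $d\to\infty$ is related to Talagrand (1992) and uses a dyadic matching as in Dobrić and Yukich (1995).

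**Outline of the paper** Section 2 fixes the setting. Section 3 states the threshold, and Section 4 describes the critical scale. Section 5 applies the results to flow matching. The proofs are collected in the appendices.

## 2 Preliminaries

We refer to Villani (2009) for optimal transport and to Last and Penrose (2018) for Poisson processes. Convergence of measures is weak unless stated otherwise, and $B(y,r)$ is a closed ball.

Let $\mu=P_{Y,Z}$ and $\nu=P_{Y,X}$ be probability measures on $\mathbb R^d\times\mathbb R^m$ with common first marginal $P_Y$ and disintegrations $\mu_y,\nu_y$. We call $y$ the *label*. Our only standing assumption on the measures is

$$M_2:=2\mathbb E\|Z\|^2+2\mathbb E\|X\|^2<\infty .$$

The set $\Gamma(\mu,\nu)$ of couplings, with coordinates $(y,z,y',x)$, is compact, and $\|z\|^2+\|x\|^2$ is uniformly integrable over it. Let $\Gamma_Y^4$ be the subset of couplings concentrated on $\{y=y'\}$. For $\alpha\in\Gamma_Y^4$, we write $\alpha_y\in\Gamma(\mu_y,\nu_y)$ for the conditional law of $(z,x)$. By Chemseddine et al. (2025, Proposition 1),

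$$W_{2,Y}^2(\mu,\nu):=\min_{\alpha\in\Gamma_Y^4}\int\|z-x\|^2\,\mathrm d\alpha=\int W_2^2(\mu_y,\nu_y)\,\mathrm dP_Y(y). \tag{1}$$

Moments of $Y$ play no role in this identity. The *random coupling* $\alpha^{\rm rand}\in\Gamma_Y^4$ is given by $\alpha^{\rm rand}_y=\mu_y\otimes\nu_y$.

We call $(\mu,\nu)$ *nondegenerate* if, for $P_Y$-a.e. $y$, the measure $\mu_y$ has a density and $\nu_y$ has no atoms. By Brenier's theorem, (1) then has a unique minimizer $\alpha^{\rm opt}$. It is concentrated on a graph $x=T(y,z)$, which is a null set for $\alpha^{\rm rand}$.

Let $Y_1,\dots,Y_n$ be i.i.d. with law $P_Y$. We consider two sampling schemes.

- *Shared labels:* $Y_j'=Y_j$. This is the scheme of Bayesian OT flow matching.
- *Independent labels:* $Y_1',\dots,Y_n'$ is a second, independent sample from $P_Y$.

Given the labels, draw all $Z_i\sim\mu_{Y_i}$ and $X_j\sim\nu_{Y'_j}$ independently. The relaxed distance between the resulting empirical measures $\mu_n,\nu_n$ is

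$$W_{2,\beta_n}^2(\mu_n,\nu_n)=\min_{\sigma}\frac1n\sum_{i=1}^n\Big(\|Z_i-X_{\sigma(i)}\|^2+\beta_n\|Y_i-Y'_{\sigma(i)}\|^2\Big). \tag{2}$$

Let $\sigma$ be a minimizing permutation, chosen uniformly at random if there are several. We set

$$\alpha_n:=\frac1n\sum_{i=1}^n\delta_{(Y_i,Z_i,Y'_{\sigma(i)},X_{\sigma(i)})},\qquad \bar\alpha_n:=\mathbb E\,\alpha_n\in\Gamma(\mu,\nu).$$

By symmetry, $\bar\alpha_n$ is the law of $(Y_1,Z_1,Y'_{\sigma(1)},X_{\sigma(1)})$. It is the coupling from which minibatch training draws its pairs. **Throughout the paper, $\beta_n\to\infty$.**

## 3 Sharp Threshold for the Relaxation

Our first theorem locates the transition. The proofs for this section are in Appendix A.

**Theorem 1.** *For both sampling schemes, every accumulation point of $\bar\alpha_n$ lies in $\Gamma_Y^4$, and the following holds.*

*i) Let $P_Y$ be arbitrary and $\beta_nn^{-2/d}\to0$. Then*

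$$\mathbb E\,\Big|\int\|z-x\|^2\,\mathrm d\alpha_n-W_{2,Y}^2(\mu,\nu)\Big|\to0 .$$

*The Prokhorov distance from $\alpha_n$ to the set of minimizers of (1) tends to zero in probability, and every accumulation point of $\bar\alpha_n$ is a minimizer.*

*ii) Let $P_Y$ have a density and $\liminf\beta_nn^{-2/d}>0$. Then every accumulation point of $\bar\alpha_n$ is absolutely continuous with respect to $\alpha^{\rm rand}$. In the nondegenerate case, it is therefore singular to $\alpha^{\rm opt}$.*

*iii) Let $P_Y$ have a density and $\beta_nn^{-2/d}\to\infty$. Then $\bar\alpha_n\to\alpha^{\rm rand}$.*

Part i) does not require the label term in (2) to be small. For independent uniform labels on $[0,1]$, the mean of this term is at least of order $\beta_n/n$. Thus, for $n\ll\beta_n\ll n^2$, the expected value of (2) diverges while its optimal plans still converge to the correct limit.

For shared labels, there is an exact criterion for every $P_Y$.

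**Theorem 2.** *Let the labels be shared. The conclusions of Theorem 1 i) hold if*

$$n\,P_Y\big(B(Y,\beta_n^{-1/2})\big)\to\infty\quad\text{in probability}. \tag{3}$$

*In the nondegenerate case, $\bar\alpha_n\to\alpha^{\rm opt}$ if and only if (3) holds.*

For class labels, (3) holds for every sequence $\beta_n$. If $P_Y(B(y,r))\asymp r^s$ on the support of $P_Y$, it reads $\beta_n=o(n^{2/s})$.

## 4 Critical Scaling and Relation to Regularized OT

In this section the labels are shared. At the critical scale, each point competes for a bounded number of neighbors, and the labels look locally like a Poisson process. This leads to the following definition.

Let $\gamma$ be a probability measure on $\mathbb R^m\times\mathbb R^m$, and let $\kappa$ be the product of its marginals. Take a Poisson process $\{(U_i,Z_i,X_i)\}$ on $\mathbb R^d\times\mathbb R^{2m}$ with intensity $\mathrm{Leb}\otimes\kappa$, and put $Q_L:=[-L/2,L/2)^d$. A pair $(\gamma',\eta)$ is *attainable* if

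$$\gamma'=L^{-d}\,\mathbb E\sum_{U_i\in Q_L}\delta_{(Z_i,X_{\varsigma(i)})},\qquad \eta=L^{-d}\,\mathbb E\sum_{U_i\in Q_L}\|U_i-U_{\varsigma(i)}\|^2$$

for some $L>0$ and some random permutation $\varsigma$ of the points in $Q_L$. The permutation may depend on the whole process. We define

$$\mathcal R_d(\gamma):=\inf\big\{\liminf_k\eta_k:\ (\gamma_k,\eta_k)\text{ attainable},\ \gamma_k\to\gamma\big\}.$$

So $\mathcal R_d(\gamma)$ is the least mean squared label displacement needed to turn independent pairs into pairs with law $\gamma$. The functional depends only on $d$.

**Theorem 3.** *Let $P_Y$ have a density $q$, and let $\beta_nn^{-2/d}\to\lambda\in(0,\infty)$. Then*

$$\lim_{n\to\infty}\mathbb E\,W_{2,\beta_n}^2(\mu_n,\nu_n)=\mathbb E_{y\sim P_Y}\Big[\min_{\gamma\in\Gamma(\mu_y,\nu_y)}\Big\{\int\|z-x\|^2\,\mathrm d\gamma+\frac{\lambda}{q(y)^{2/d}}\,\mathcal R_d(\gamma)\Big\}\Big]. \tag{4}$$

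*For every accumulation point $\alpha$ of $\bar\alpha_n$, the plan $\alpha_y$ attains the inner minimum for $P_Y$-a.e. $y$.*

The exact assignment solver thus regularizes implicitly, and it does so most strongly for unlikely observations.

To describe the regularizer, let $r_d$ be the radius of the ball of unit volume in $\mathbb R^d$. We set

$$b_d:=\frac{d}{d+2}\,r_d^2,\qquad \mathcal D_d(\gamma):=\int\Big|\frac{\mathrm d\gamma}{\mathrm d\kappa}-1\Big|^{1+2/d}\mathrm d\kappa,$$

with $\mathcal D_d(\gamma)=\infty$ unless $\gamma\ll\kappa$. For $d=2$, this is the $\chi^2$-divergence of quadratically regularized OT. We write $\mathrm{TV}(\gamma,\kappa):=\sup_A|\gamma(A)-\kappa(A)|$.

**Theorem 4.** *Fix probability measures $\mu_0,\nu_0$ on $\mathbb R^m$ and let $\kappa=\mu_0\otimes\nu_0$. On $\Gamma(\mu_0,\nu_0)$, the functional $\mathcal R_d$ is convex and lower semicontinuous. Moreover:*

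*i) $\mathcal R_d(\gamma)\ge\frac12b_d\,\mathcal D_d(\gamma)$.*

*ii) $\mathcal R_d\big(\kappa+\theta(\gamma-\kappa)\big)\le2\theta\, b_d\,\mathcal D_d(\gamma)$ for $\theta=1/100$.*

*iii) As $d\to\infty$, the functionals $r_d^{-2}\mathcal R_d$ $\Gamma$-converge to $\mathrm{TV}(\cdot,\kappa)$.*

Both theorems are proved in Appendix B. To interpret i) and ii), consider the gain over the random coupling,

$$g_{\mathcal R}(t):=\max_{\gamma\in\Gamma(\mu_0,\nu_0)}\Big\{\int\|z-x\|^2\,\mathrm d(\kappa-\gamma)-t\,\mathcal R_d(\gamma)\Big\},$$

and define $g_{\mathcal D}$ in the same way with $\mathcal D_d$. Then, in every dimension,

$$\tfrac1{100}\,g_{\mathcal D}(2b_dt)\le g_{\mathcal R}(t)\le g_{\mathcal D}(b_dt/2).$$

If $\kappa$ is not an optimal plan, some coupling with bounded density has smaller cost. Since $\mathcal D_d$ is superlinear along the segment from $\kappa$ to this coupling, the gain is positive for all $t$. In the nondegenerate case, the critical limits therefore differ from both $\alpha^{\rm opt}$ and $\alpha^{\rm rand}$.

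Part iii) says that, for large $d$, a pair is either kept at no charge or rematched freely for the fixed fee $\lambda r_d^2q(y)^{-2/d}$.

## 5 Bayesian OT Flow Matching

Let the labels be shared and $\mu=P_Y\otimes P_Z$. A matched pair carries the two labels $Y_1$ and $Y_{\sigma(1)}$. Fix either one as the input $\hat Y$ of the velocity field. The minimal loss of Bayesian OT flow matching at batch size $n$ is

$$\mathcal L_n:=\inf_v\ \mathbb E\,\big\|v_t\big(\hat Y,(1-t)Z_1+tX_{\sigma(1)}\big)-(X_{\sigma(1)}-Z_1)\big\|^2,$$

where $t\sim U([0,1])$ and $v$ ranges over Borel vector fields. The loss is zero if one velocity field generates all the straight training paths.

**Corollary 5.** *Let $P_Y$ and $P_Z$ have densities, and let almost every posterior be atomless. Then the following are equivalent:*

*i) $\beta_n=o(n^{2/d})$;*

*ii) $\mathbb E\|X_{\sigma(1)}-T(Y_1,Z_1)\|^2\to0$;*

*iii) $\mathcal L_n\to0$.*

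*In this case, the law of $(Y_1,X_{\sigma(1)})$ converges to $P_{Y,X}$ in $W_{2,Y}$.*

The proof is in Appendix C. With a Gaussian latent variable, the assumptions hold for every measurable forward operator, every atomless prior with finite second moment, and every independent additive noise with a density. In the five-dimensional Gaussian mixture example of Chemseddine et al. (2025), the condition is $\beta_n=o(n^{2/5})$.

## 6 Conclusions

We determined how fast the weight in the relaxed conditional Wasserstein distance may grow with the sample size. For continuous observations, the threshold is $n^{2/d}$, regardless of the dimension of the unknown and the smoothness of the posteriors. At the threshold, the matching of Bayesian OT flow matching solves a regularized transport problem. Our results are asymptotic and give no rates. We have not shown that the minimizer in (4) is unique, and the variational description of the critical limit for independent labels remains open.

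## Appendix A. Proofs of Section 3

Let $\tau$ be an optimal matching of the labels alone. By linear programming duality, there are numbers $a_i,b_j$ with

$$G_{ij}:=\|Y_i-Y_j'\|^2-a_i-b_j\ge0,\qquad G_{i\tau(i)}=0 .$$

We choose $\tau,a,b$ as measurable functions of the labels. For shared labels, we take $\tau=\mathrm{id}$ and $a=b=0$. The permutation $\sigma$ minimizes

$$J(\varsigma):=\frac1n\sum_i\big(\|Z_i-X_{\varsigma(i)}\|^2+\beta_nG_{i\varsigma(i)}\big),\qquad\text{and}\qquad\mathbb EJ(\sigma)\le\mathbb EJ(\tau)\le M_2. \tag{5}$$

With $\bar Y_i:=Y_i+Y'_{\tau(i)}$, expanding the squares gives

$$\|\bar Y_i-\bar Y_j\|^2=\|Y_i-Y_j\|^2+\|Y'_{\tau(i)}-Y'_{\tau(j)}\|^2+G_{i\tau(j)}+G_{j\tau(i)}. \tag{6}$$

Hence indices with nearby $\bar Y_i\in\mathbb R^d$ can exchange partners cheaply, however far $\tau$ moves them.

**Lemma 6.** *If random permutations $\varsigma=\varsigma_n$ satisfy $\frac1n\sum_iG_{i\varsigma(i)}\to0$ in probability, then $\frac1n\sum_i\delta_{(Y_i,Y'_{\varsigma(i)})}$ converges in probability to the law of $(Y,Y)$.*

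*Proof.* Every subsequence has a further subsequence along which, almost surely, the average of $G_{i\varsigma(i)}$ tends to zero and both empirical label measures tend to $P_Y$. Fix such an outcome. Let $(V,V')$ be distributed according to an accumulation point of the measures in the statement.

Each point of its support is a limit of pairs $(Y_i,Y'_{\varsigma(i)})$ with $G_{i\varsigma(i)}\to0$. Since $G\ge0$, the support is cyclically monotone. By Rockafellar's theorem, $V'\in\partial\phi(V)$ a.s. for a convex function $\phi$. For $h:=\phi-\frac12\|\cdot\|^2$, the subgradient inequality reads

$$h(V')\ge h(V)+\tfrac12\|V-V'\|^2 .$$

The variables $h(V)$ and $h(V')$ are finite and have the same law. They are therefore equal, and $V=V'$. ∎

By (5), the lemma applies to $\tau$ and to $\sigma$. In particular, all accumulation points of $\bar\alpha_n$ lie in $\Gamma_Y^4$.

**Lemma 7.** *Assume that, for all $k\in\mathbb N$, all $\varepsilon>0$ and all bounded Borel sets $A\subset\mathbb R^d$,*

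$$\mathbb E\sum_Q\min\big(k,\#\{i:\bar Y_i\in Q\cap A\}\big)=o(n), \tag{7}$$

*where $Q$ runs through a grid of cubes of diameter $\varepsilon\beta_n^{-1/2}$. Then the conclusions of Theorem 1 i) hold.*

*Proof.* Fix $\varepsilon>0$. By Lusin's theorem, there is a compact set $\mathcal K$ with $P_Y(\mathcal K)\ge1-\varepsilon$ on which $y\mapsto\mu_y$ and $y\mapsto\nu_y$ are $W_2$-continuous. Choose $r>0$ so that both maps vary by at most $\varepsilon$ between points of $\mathcal K$ at distance at most $2r$.

For each law with finite second moment, the root mean square $W_2$-error of the empirical measure of $k$ samples tends to zero. This error is $2$-Lipschitz in the law. By compactness, we can choose $k$ such that it is at most $\varepsilon$ for all $\mu_y,\nu_y$ with $y\in\mathcal K$.

Call $i$ *good* if $Y_i,Y'_{\tau(i)}\in\mathcal K$ and $\|Y_i-Y'_{\tau(i)}\|\le r$. For each cube $Q$, split the good indices with $\bar Y_i\in Q$ into blocks of size $k$, leaving fewer than $k$ unused. By Lemma 6 and (7), the expected fraction of indices outside the blocks is at most $2\varepsilon+o(1)$.

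Outside the blocks, let $\varsigma=\tau$. In a block $I$, let $\varsigma$ match $(Z_j)_{j\in I}$ optimally to $(X_{\tau(j)})_{j\in I}$. By (6), we have $\beta_nG_{i\varsigma(i)}\le\varepsilon^2$ for all $i$.

For large $n$, (6) also shows that all $2k$ labels of a block lie within $2r$ of $Y_i$, for any $i\in I$. The blocks depend only on the labels. Given the labels, we can therefore couple the $Z_j$ and $X_{\tau(j)}$ to i.i.d. samples from $\mu_{Y_i}$ and $\nu_{Y_i}$, each with root mean square error at most $\varepsilon$. The expected cost per point in the block is then at most $(W_2(\mu_{Y_i},\nu_{Y_i})+4\varepsilon)^2$, for each $i\in I$.

By uniform integrability, the indices outside the blocks contribute at most a quantity $u(\varepsilon)$ that tends to zero with $\varepsilon$. Thus

$$\limsup_n\mathbb EJ(\sigma)\le(W_{2,Y}+4\varepsilon)^2+\varepsilon^2+u(\varepsilon).$$

Letting $\varepsilon\to0$, we find that $F_n:=\int\|z-x\|^2\,\mathrm d\alpha_n$ satisfies $\limsup\mathbb EF_n\le W_{2,Y}^2$.

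By Lemma 6, every subsequence has a further one along which, almost surely, all accumulation points of $\alpha_n$ lie in $\Gamma_Y^4$. Lower semicontinuity gives $\liminf F_n\ge W_{2,Y}^2$ along it. Together, the two bounds show $F_n\to W_{2,Y}^2$ in $L^1$. Passing to almost surely convergent subsequences once more, all accumulation points of $\alpha_n$ are minimizers. The same holds for $\bar\alpha_n$, whose cost is $\mathbb EF_n$. ∎

*Proof of Theorem 1 i).* A bounded set meets $O(\beta_n^{d/2})=o(n)$ cubes, so (7) holds. ∎

For the converse, we show that $Z_1$ can influence the label of its partner only on the scale $\beta_n^{-1/2}$.

**Lemma 8.** *Assume that the labels are shared or that $P_Y$ has a density $q$. For every $\varepsilon>0$, there are $L<\infty$ and random points $\xi_n$, which are functions of the data other than $Z_1$, such that*

$$\mathbb P\big(\|Y'_{\sigma(1)}-\xi_n\|>L\beta_n^{-1/2}\big)\le\varepsilon\quad\text{for all }n .$$

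*Proof.* For shared labels, take $\xi_n=Y_1$ and use (5) with Markov's inequality.

Let the labels be independent, and put $s:=\beta_n^{-1/2}$. For each possible partner $j$ of the first source point, optimize over the rest of the matching. This shows that $\sigma(1)$ maximizes

$$j\mapsto\langle Y_1,Y_j'\rangle+B_j+s^2\langle Z_1,X_j\rangle,$$

where the family $(Y'_j,X_j,B_j)_j$ is independent of $(Y_1,Z_1)$.

The laws of $\|Y_1\|$, $q(Y_1)$, $\|Z_1\|$, $\|Y'_{\sigma(1)}\|$ and $\|X_{\sigma(1)}\|$ do not depend on $n$. Choose $R$ so that the event $\Omega$ on which all five are at most $R$ has probability at least $1-\varepsilon/2$. Define

$$\chi(y):=\max\{\langle y,Y_j'\rangle+B_j:\ \|Y_j'\|\le R,\ \|X_j\|\le R\},$$

and let $\xi_n=Y_j'$ for the first maximizer $j$ at $y=Y_1$. If no index is admissible, put $\chi=0$ and $\xi_n=0$. The function $\chi$ is convex, $R$-Lipschitz and independent of $Y_1$.

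On $\Omega$, both $w=\xi_n$ and $w=Y'_{\sigma(1)}$ satisfy

$$\chi(Y_1+v)\ge\chi(Y_1)+\langle w,v\rangle-2R^2s^2\quad\text{for all }v .$$

Using $v=\pm se_l$ for one and $v=\mp se_l$ for the other, we obtain

$$s\,|\langle Y'_{\sigma(1)}-\xi_n,e_l\rangle|\le\chi(Y_1+se_l)+\chi(Y_1-se_l)-2\chi(Y_1)+4R^2s^2 .$$

The second difference of $\chi$ is nonnegative, and its integral over any line parallel to $e_l$ is at most $2Rs^2$. Its expectation on $\{\|Y_1\|\le R,\ q(Y_1)\le R\}$ is thus at most $R(2R)^ds^2$. Hence $\mathbb E[\|Y'_{\sigma(1)}-\xi_n\|;\Omega]\le C(R,d)\,s$, and Markov's inequality finishes the proof. ∎

Let $N_n(L)$ be the number of indices $j$ with $\|Y_j'-Y'_{\sigma(1)}\|\le L\beta_n^{-1/2}$. Since $\sigma$ is a bijection, symmetry gives

$$N_n(L)\sim1+\mathrm{Bin}\big(n-1,\,P_Y(B(Y,L\beta_n^{-1/2}))\big),\qquad Y\sim P_Y. \tag{8}$$

**Lemma 9.** *Let $\varepsilon,L$ be as in Lemma 8. Assume that, along a subsequence, $\bar\alpha_n\to\alpha$ and $\mathbb P(N_n(2L)\le C)\ge p$. Then there are a measure $\alpha'\le\alpha$ of mass at least $p-\varepsilon$ and a measure $\rho$ of mass at most $C$ such that*

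$$\alpha'\le\mu_y(\mathrm dz)\,\rho(\mathrm dy,\mathrm dy',\mathrm dx). \tag{9}$$

*Moreover, $\alpha'\ll\alpha^{\rm rand}$.*

*Proof.* Let $S_n:=\{j:\|Y_j'-\xi_n\|\le L\beta_n^{-1/2}\}$ if this set has at most $C$ elements, and $S_n:=\emptyset$ otherwise. Then $\mathbb P(\sigma(1)\in S_n)\ge p-\varepsilon$. Let $\alpha_n'$ be the part of $\bar\alpha_n$ that comes from this event, and set

$$\rho_n:=\mathbb E\sum_{j\in S_n}\delta_{(Y_1,Y_j',X_j)} .$$

Given all other data, $Z_1$ has law $\mu_{Y_1}$. Hence (9) holds for $\alpha_n'$ and $\rho_n$.

Along a further subsequence, $\alpha_n'\to\alpha'$ weakly and $\rho_n\to\rho$ vaguely. The $y$-marginals of $\rho_n$ and $\rho$ are at most $CP_Y$. Test (9) with $f_1(y,z)f_2(y',x)$, where $f_1,f_2\ge0$ are continuous with compact support. Approximating $y\mapsto\int f_1(y,z)\,\mathrm d\mu_y(z)$ in $L^1(P_Y)$ by continuous functions with compact support, we can pass to the limit. This proves (9).

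All plans in $\Gamma_Y^4$ have the same $(y,y',x)$-marginal $\rho_0$, and $\alpha^{\rm rand}=\mu_y(\mathrm dz)\rho_0$. The part of $\rho$ that is singular to $\rho_0$ is carried by an $\alpha$-null set. It can therefore be dropped from (9), which gives $\alpha'\ll\alpha^{\rm rand}$. ∎

*Proof of Theorem 1 ii) and iii).* Let $\alpha$ be an accumulation point and $\varepsilon>0$.

In case ii), Lebesgue's differentiation theorem shows that $nP_Y(B(y,2L\beta_n^{-1/2}))$ is bounded in $n$ for a.e. $y$. By (8), the variables $N_n(2L)$ are tight. Lemma 9 with $p=1-\varepsilon$ shows that the singular part of $\alpha$ has mass at most $2\varepsilon$.

In case iii), the same quantity tends to zero, so we may take $C=1$ and $p=1-\varepsilon$. Both $\alpha$ and $\mu_y(\mathrm dz)\rho$ dominate $\alpha'$ and have mass at most one. They therefore differ by at most $4\varepsilon$ in variation norm, and so do their marginals $\rho_0$ and $\rho$. Thus $\alpha$ and $\alpha^{\rm rand}$ differ by at most $8\varepsilon$.

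In both cases, let $\varepsilon\to0$. ∎

*Proof of Theorem 2.* For a grid of side length $h$, let $Q(y)$ be the cube containing $y$. For every $R>0$,

$$\mathbb E\,\frac{P_Y(B(Y,Rh))}{P_Y(Q(Y))}\le\sum_QP_Y\big(Q+B(0,Rh)\big)\le(2R+2)^d. \tag{10}$$

Assume (3). By (10), $nP_Y(Q(Y))\to\infty$ in probability whenever $h$ is a fixed multiple of $\beta_n^{-1/2}$. Since $\bar Y_i=2Y_i$, the left-hand side of (7) is bounded, for such a grid, by

$$\sum_Q\min\big(k,nP_Y(Q)\big)=n\,\mathbb E\min\Big(1,\frac{k}{nP_Y(Q(Y))}\Big)=o(n).$$

So Lemma 7 applies.

If (3) fails, there are $A,\varepsilon>0$ such that $\mathbb P\big(nP_Y(B(Y,\beta_n^{-1/2}))\le A\big)\ge4\varepsilon$ along a subsequence. Take $L$ from Lemma 8. Applying (10) to cubes of diameter $\beta_n^{-1/2}$ shows that

$$P_Y\big(B(Y,2L\beta_n^{-1/2})\big)\big/P_Y\big(B(Y,\beta_n^{-1/2})\big)$$

has bounded expectation. By (8), there is a $C$ with $\mathbb P(N_n(2L)\le C)\ge2\varepsilon$ along the subsequence. Lemma 9 yields an accumulation point with a nonzero part that is absolutely continuous with respect to $\alpha^{\rm rand}$. In the nondegenerate case, this accumulation point is not $\alpha^{\rm opt}$. ∎

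## Appendix B. Proofs of Section 4

Fix $\kappa=\mu_0\otimes\nu_0$ and the Poisson process $\omega$ of Section 4. The functional $\mathcal R_d$ is lower semicontinuous by definition.

For convexity, take two attainable pairs and select one by a biased coin toss. Tile a large cube with translates of the corresponding small cube, apply the selected rule in each, and fix the remaining points. As the large cube grows, this approximates any convex combination of the two pairs.

For a continuous cost $c:\mathbb R^{2m}\to[0,M]$, put

$$C_{ij}:=c(Z_i,X_j)+\|U_i-U_j\|^2 .$$

Let $A_{L,K}$ be the minimal cost of a partial matching of the sources in $Q_L$ to the targets in $Q_L$, where each unmatched source and each unmatched target costs $K$. Thus $A_{L,\infty}$ is the minimum over permutations. The same tiling argument gives

$$V(c):=\lim_{L\to\infty}\frac{\mathbb EA_{L,\infty}}{L^d}=\inf_{L>0}\frac{\mathbb EA_{L,\infty}}{L^d}=\min_{\gamma\in\Gamma(\mu_0,\nu_0)}\Big\{\int c\,\mathrm d\gamma+\mathcal R_d(\gamma)\Big\}. \tag{11}$$

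By adding constants, this extends to all bounded continuous $c$. The Fenchel–Moreau theorem yields

$$\mathcal R_d(\gamma)=\sup_c\Big\{V(c)-\int c\,\mathrm d\gamma\Big\}, \tag{12}$$

where $c$ may be restricted to a countable dense subset of $C_0(\mathbb R^{2m})$.

The restriction of a global permutation to a cube is only a partial matching, and it may carry a net flux through the cube. The next lemma shows that this gives no advantage.

**Lemma 10.** *For every $\varepsilon>0$, we have $\liminf_{L\to\infty}L^{-d}\,\mathbb EA_{L,\varepsilon L}\ge V(c)$.*

*Proof.* We construct a dual solution on the whole process that grows sublinearly.

*Step 1: estimates in a finite cube.* For an even integer $N$, choose measurably an optimal permutation $\varsigma$ in $Q_N$ and a dual solution, so that

$$f_i+g_j\le C_{ij},\quad\text{with equality for }j=\varsigma(i).$$

Put $D_i:=\|U_i-U_{\varsigma(i)}\|$ and $s_i:=f_i+g_i$. Then $s_i\le C_{ii}\le M$. Comparison with the identity and (11) give

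$$\mathbb E\sum_iD_i^2\le MN^d,\qquad\mathbb E\sum_is_i\ge V(c)N^d,\qquad\mathbb E\sum_i|s_i|\le2MN^d. \tag{13}$$

Let $H(u):=\min_j(\|u-U_j\|^2-g_j)$. Since $f_i=\min_j(C_{ij}-g_j)$, we have $0\le f_i-H(U_i)\le M$. Choosing $j=\varsigma(i)$ in the definition of $H(v)$ gives

$$H(v)\le H(U_i)+M+\|v-U_i\|^2+2\|v-U_i\|D_i .$$

Also, $H-\|\cdot-u\|^2$ is concave. So if $u$ lies in the convex hull of some of the points, one of them satisfies

$$H(U_i)\le H(u)+\|U_i-u\|^2 .$$

For $k\in\mathbb Z^d$, let $R_k$ be the least integer $r$ such that the cell $k+[0,1]^d$ lies in the convex hull of the Poisson points in $B(k,r)$. This holds as soon as each of the $2^d$ outward orthants at the corners of the cell contains such a point. Hence $R_k$ has exponential tails.

If $B(k,R_k)\subset Q_N$, the last two displays bound the oscillation $O_k$ of $H$ on the cell by

$$O_k\le M+8R_k^2+4R_k\max_{U_i\in B(k,R_k)}D_i .$$

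We split according to $R_k=r$ and apply Cauchy–Schwarz with (13). This gives

$$N^{-d}\sum_k\mathbb E\big[O_k;\,B(k,R_k)\subset Q_N\big]\le M+8\mathbb ER_0^2+4\sum_rr\sqrt{\mathbb P(R_0=r)(2r+1)^dM}. \tag{14}$$

The right-hand side is finite and independent of $N$.

*Step 2: a stationary limit.* For each cell $k$, record:

- its marked points, in lexicographic order;
- the numbers $a_i:=f_i-H(k)$ and $s_i$ for these points;
- the increments $\zeta_l(k):=H(k+e_l)-H(k)$ for $l=1,\dots,d$.

Undefined numbers are set to zero. Note that $|a_i|\le O_k+M$ and $|\zeta_l(k)|\le O_k$.

Move the origin to a uniformly chosen cell of $Q_N$. By (13) and (14), the records are tight. Along a subsequence $N\to\infty$, they converge in law to a $\mathbb Z^d$-stationary family whose marked points form the Poisson process $\omega$.

In the limit, the increments sum to zero around closed loops. They therefore define a function $h:\mathbb Z^d\to\mathbb R$ with $h(0)=0$. For $U_i$ in cell $k$, set $f_i:=h(k)+a_i$ and $g_i:=s_i-f_i$. The constraints $f_i+g_j\le C_{ij}$ are closed conditions on finitely many records, so they hold for all $i,j$.

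By Fatou's lemma, $\zeta_l(k)$ and the quantities $\max_i|a_i|$ and $\sum_i|s_i|$ over a cell are integrable. Fatou's lemma for $\sum_i(M-s_i)$ gives

$$\mathbb E\sum_{U_i\in[0,1)^d}s_i\ge V(c). \tag{15}$$

*Step 3: removing the slope.* Replace $a_i$, $s_i$ and $\zeta_l$ by their conditional expectations given $\omega$. This preserves the constraints, integrability and (15). The records are now shift-covariant functions of $\omega$.

The Poisson process is ergodic under each shift $e_l$. Put $p_l:=\mathbb E\zeta_l(0)$. The $L^1$ ergodic theorem along each axis, together with stationarity, gives

$$\mathbb E|h(k)-\langle p,k\rangle|=o(\|k\|).$$

Consequently, apart from an expected number $o(L^d)$ of cells, all points in $Q_L$ satisfy

$$|f_i-\langle p,U_i\rangle|\le\varepsilon L,\qquad|g_i+\langle p,U_i\rangle|\le\varepsilon L .$$

The reflected process $\{(-U_i,Z_i,X_i)\}$ has the same law and the same costs $C_{ij}$. Applying the same functions to it gives a second dual solution, with slope $-p$. We replace $(f,g)$ by the average of the two. It is feasible and satisfies (15). Outside an expected number $o(L^d)$ of *bad* cells, it obeys $|f_i|,|g_i|\le\varepsilon L$.

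*Step 4: truncation.* Let $[\,\cdot\,]$ be the projection onto $[-\varepsilon L,\varepsilon L]$. The number $[f_i]+[g_j]=[f_i]-[-g_j]$ lies between $0$ and $f_i+g_j$. Since $C_{ij}\ge0$, the truncated solution is feasible. Summing its constraints over any partial matching gives

$$A_{L,\varepsilon L}\ge\sum_{U_i\in Q_L}\big([f_i]+[g_i]\big)\ge\sum_{U_i\in Q_L}s_i-\sum_{U_i\text{ in a bad cell}}|s_i| .$$

The cell sums of $|s_i|$ are identically distributed and integrable. Hence bad cells and boundary cells contribute $o(L^d)$ in expectation, and (15) proves the claim. ∎

*Proof of Theorem 3.* For bounded continuous $c$ and $q(y)>0$, put

$$V_y(c):=\min_{\gamma\in\Gamma(\mu_y,\nu_y)}\Big\{\int c\,\mathrm d\gamma+q(y)^{-2/d}\mathcal R_d(\gamma)\Big\}.$$

*Local limit.* Let $0\le c\le M$. Let $A^n_{L,K}(y)$ be the quantity $A_{L,K}$ computed from the points $(n^{1/d}(Y_i-y),Z_i,X_i)$.

Apply Lebesgue's differentiation theorem to $q$ and to the functions $y\mapsto q(y)\int\varphi\,\mathrm d(\mu_y\otimes\nu_y)$, for $\varphi$ in a countable dense subset of $C_0$. It follows that, for a.e. $y$, the points in $Q_L$ converge in law to a Poisson process with intensity $q(y)\mathrm{Leb}\otimes\mu_y\otimes\nu_y$.

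The quantity $A_{L,K}$ is continuous in the points and at most $M$ times their number. Hence $L^{-d}\mathbb EA^n_{L,K}(y)$ converges a.e. to a limit $a_{L,K}(y)$. These functions are dominated by $M$ times local averages of $q$, which converge in $L^1$. So the convergence also holds in $L^1(\mathrm dy)$.

Rescale space by $q(y)^{1/d}$. Then (11) and Lemma 10 give

$$\lim_{L\to\infty}a_{L,\infty}(y)=q(y)V_y(c)\le\liminf_{L\to\infty}a_{L,\varepsilon L}(y). \tag{16}$$

*Upper bound.* Take $c=\lambda^{-1}\min(\|z-x\|^2,R)$. Cover $\mathbb R^d$ by a uniformly shifted grid of side length $Ln^{-1/d}$, and permute optimally within each cube. The expected rescaled cost per point is $\int L^{-d}\mathbb EA^n_{L,\infty}(y)\,\mathrm dy$. Letting $n\to\infty$ and then $L\to\infty$, we obtain

$$\limsup_n\mathbb EW^2_{2,\beta_n}(\mu_n,\nu_n)\le\lambda\int V_y(c)\,\mathrm dP_Y+\sup_{\alpha\in\Gamma(\mu,\nu)}\int(\|z-x\|^2-R)_+\,\mathrm d\alpha .$$

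The first term is at most the right-hand side of (4). The second vanishes as $R\to\infty$.

*Lower bound.* Put $D_i:=n^{1/d}\|Y_i-Y_{\sigma(i)}\|$ and

$$\eta_n:=\frac1n\,\mathbb E\sum_iD_i^2\,\delta_{Y_i}.$$

By (5), the mass of $\eta_n$ is at most $M_2/\lambda+o(1)$. Take any subsequence along which $\bar\alpha_n\to\alpha$ weakly and $\eta_n\to\eta$ vaguely. Let $0\le c\le M$ be continuous.

Restricting $\sigma$ to the cube $Q=y+n^{-1/d}Q_L$ gives

$$A^n_{L,K}(y)\le\sum_{Y_i\in Q}\big(c(Z_i,X_{\sigma(i)})+D_i^2\big)+K\,\#\{i:\text{exactly one of }Y_i,Y_{\sigma(i)}\text{ lies in }Q\}.$$

The set of centers $y$ for which $i$ is counted in the last term has volume at most $2dL^{d-1}D_i/n$. Take $K=\varepsilon L$ and a function $\varphi\in C_c(\mathbb R^d)$ with $0\le\varphi\le1$. Multiply by $L^{-d}\varphi(y)$, integrate, take expectations and let $n\to\infty$. This yields

$$\int\varphi\,a_{L,\varepsilon L}\,\mathrm dy\le\int\varphi(y)c(z,x)\,\mathrm d\alpha+\int\varphi\,\mathrm d\eta+2d\varepsilon\sqrt{M_2/\lambda}.$$

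Let $L\to\infty$, using (16) and Fatou's lemma, and then let $\varepsilon\to0$. Denote by $\eta'$ the $P_Y$-density of the absolutely continuous part of $\eta$. As $\varphi$ is arbitrary,

$$V_y(c)\le\int c\,\mathrm d\alpha_y+\eta'(y)\quad\text{for }P_Y\text{-a.e. }y .$$

This inequality is unchanged when a constant is added to $c$. It thus holds simultaneously for a countable dense set in $C_0$, and (12) gives

$$\eta'(y)\ge q(y)^{-2/d}\,\mathcal R_d(\alpha_y).$$

Along the subsequence, we conclude that

$$\liminf_n\mathbb EW^2_{2,\beta_n}(\mu_n,\nu_n)\ge\int\Big(\int\|z-x\|^2\,\mathrm d\alpha_y+\lambda q(y)^{-2/d}\mathcal R_d(\alpha_y)\Big)\mathrm dP_Y(y).$$

Comparison with the upper bound proves (4) and the minimality of $\alpha_y$. ∎

*Proof of Theorem 4.* Convexity and lower semicontinuity were shown above. For $\gamma\ll\kappa$, write $\psi:=\mathrm d\gamma/\mathrm d\kappa-1$. Then $\psi\ge-1$, and both marginals of $\psi\kappa$ vanish. We use repeatedly that a centered ball $B$ of volume $v$ satisfies

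$$\int_B\|u\|^2\,\mathrm du=b_d\,v^{1+2/d}.$$

Its indicator has the least second moment among all functions with values in $[0,1]$ and integral at least $v$.

i) Let $(\gamma,\eta)$ be attained by $\varsigma$, and let $\kappa_0\le\kappa$ be the contribution of the fixed points to $\gamma$. By the Mecke formula, both measures

$$L^{-d}\,\mathbb E\sum_{\varsigma(i)\ne i}\delta_{(Z_i,X_{\varsigma(i)},U_{\varsigma(i)}-U_i)},\qquad L^{-d}\,\mathbb E\sum_{\varsigma(i)\ne i}\delta_{(Z_i,X_i,U_{\varsigma(i)}-U_i)}$$

are at most $\kappa\otimes\mathrm{Leb}$. In particular, $\gamma\ll\kappa$. Their $(z,x)$-marginals are $\gamma-\kappa_0\ge\psi_+\kappa$ and $\kappa-\kappa_0\ge\psi_-\kappa$. Therefore

$$\eta\ge b_d\int\psi_+^{1+2/d}\,\mathrm d\kappa\qquad\text{and}\qquad\eta\ge b_d\int\psi_-^{1+2/d}\,\mathrm d\kappa. \tag{17}$$

Averaging the two bounds and using the lower semicontinuity of $\mathcal D_d$ proves i).

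ii) Assume $\mathcal D_d(\gamma)<\infty$. An ordered pair $(i,j)$ of distinct points makes

- a *positive proposal* if $U_j-U_i$ lies in the centered ball of volume $\psi_+(Z_i,X_j)/8$;
- a *negative proposal* if $U_j-U_i$ lies in the centered ball of volume $\psi_-(Z_i,X_i)/8$.

An unordered pair carries $n_{ij}\le4$ proposals. We have $\psi_-\le1$, and the integrals of $\psi_+$ and $\psi_-$ in either variable agree. So the number of points sharing a proposal with a given marked point is Poisson with mean at most $1/2$.

Call a pair *isolated* if neither point shares a proposal with a third point. Given the two marked points, this has probability $p_{ij}\ge e^{-1}$. We transpose each isolated pair with probability $8\theta n_{ij}/p_{ij}$, which is at most $32e/100<1$. These transpositions are disjoint. By the Mecke formula, every proposal is executed with expected weight exactly $8\theta$.

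A transposition changes the measure of the pairs by $(\delta_{Z_i}-\delta_{Z_j})\otimes(\delta_{X_j}-\delta_{X_i})$. Integrate out the two marks on which the proposal does not depend. The expected change per unit volume is then

$$\theta\int(\psi_+-\psi_-)(z,x)\,(\delta_z-\mu_0)\otimes(\delta_x-\nu_0)\,\mathrm d\kappa(z,x)=\theta\psi\kappa=\theta(\gamma-\kappa).$$

The expected squared displacement per unit volume is

$$16\theta\,b_d\int(|\psi|/8)^{1+2/d}\,\mathrm d\kappa\le2\theta\,b_d\,\mathcal D_d(\gamma).$$

Keeping only the transpositions inside $Q_L$ and letting $L\to\infty$ proves ii).

iii) By (17), Jensen's inequality and lower semicontinuity of $\mathrm{TV}$,

$$r_d^{-2}\,\mathcal R_d(\gamma)\ge\frac d{d+2}\,\mathrm{TV}(\gamma,\kappa)^{1+2/d}.$$

This gives the lower $\Gamma$-limit.

For the upper limit, we may assume $\gamma\ll\kappa$. Indeed, on each cell of a finite product partition, replace $\gamma$ by the multiple of $\kappa$ with the same mass. This preserves the marginals, does not increase $\mathrm{TV}(\cdot,\kappa)$, and approximates $\gamma$ as the partition is refined.

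*An almost perfect fractional matching.* Define

$$a(z):=\int\psi_\pm(z,x)\,\mathrm d\nu_0(x),\qquad b(x):=\int\psi_\pm(z,x)\,\mathrm d\mu_0(z),\qquad t_i:=\psi_-(Z_i,X_i).$$

Let $r:=d^{1/d}r_d$, so that a ball of radius $r$ has volume $d$. With the convention $0/0=0$, set

$$P_{ii}:=1-t_i,\qquad P_{ij}:=\frac{t_it_j}{d}\,\frac{\psi_+(Z_i,X_j)}{a(Z_i)b(X_j)}\,\mathbf 1_{\{\|U_i-U_j\|\le r\}}\quad(i\ne j).$$

By the Mecke formula, the expected measure of pairs per unit volume is $(1-\psi_-)\kappa+\psi_+\kappa=\gamma$. The expected squared displacement per unit volume is at most $r^2\,\mathrm{TV}(\gamma,\kappa)$.

Given the point $i$, its off-diagonal row sum is $1/d$ times a sum of a $\mathrm{Poisson}(d)$ number of i.i.d. variables. These have mean $t_i$ and a law that does not depend on $d$. Hence the row sum $S_i$ of a typical point tends to $1$ in $L^1$ as $d\to\infty$. The same holds for the column sum $S_j'$.

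The matrix $P'_{ij}:=P_{ij}/\max(1,S_i,S_j')$ is doubly substochastic. Per unit volume, it loses the mass

$$\delta_d\le\mathbb E(S_i-1)_++\mathbb E(S'_j-1)_+\to0 .$$

*Completing the matching.* For a cube $Q$, let $I(Q)$ be the total row deficit minus the total column deficit of its points. The contribution of one point lies in $[-1,1]$ and has mean zero by stationarity. It depends only on the process within distance $2r$. The Mecke formula thus gives

$$\mathbb EI(Q)^2\le(1+4^dd)\,|Q|\le9^d|Q| .$$

Take nested grids of side lengths $36\cdot2^k$, $k\ge0$. At stage $k$, match the remaining row and column deficits proportionally within each cube, as far as possible. Afterwards a cube retains the deficit $|I(Q)|$. Per unit volume, this has mean at most $2^{-d-kd/2}$.

For $d\ge5$, the squared displacement added over all stages is at most

$$36^2d\,\Big(\delta_d+\sum_{k\ge0}4^{k+1}2^{-d-kd/2}\Big)=o(d)=o(r_d^2),$$

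since $r_d^2\sim d/(2\pi e)$. As $k\to\infty$, the measures of pairs increase to some $\gamma_d\in\Gamma(\mu_0,\nu_0)$ with $\mathrm{TV}(\gamma_d,\gamma)\le\delta_d$. The squared displacements increase to a number

$$\eta_d\le r_d^2\big(\mathrm{TV}(\gamma,\kappa)+o(1)\big).$$

It remains to show $\mathcal R_d(\gamma_d)\le\eta_d$. Shift the grids uniformly at random, so that the matrix after stage $k$ is stationary. Its restriction to $Q_L$ is a convex combination of partial matchings. Counting boundary crossings as in the proof of Theorem 3, we get for continuous $0\le c\le M$ that

$$L^{-d}\,\mathbb EA_{L,\varepsilon L}\le\int c\,\mathrm d\gamma_d+\eta_d+2d\varepsilon\sqrt{\eta_d}+\varepsilon L\,2^{-d-kd/2}.$$

Let $k\to\infty$, then $L\to\infty$, then $\varepsilon\to0$. Lemma 10 gives $V(c)\le\int c\,\mathrm d\gamma_d+\eta_d$, and (12) finishes the proof. ∎

## Appendix C. Proofs of Section 5

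*Proof of Corollary 5.* The pair $(\mu,\nu)$ is nondegenerate.

i) ⇒ ii). By Theorem 1, $\bar\alpha_n\to\alpha^{\rm opt}$. For bounded continuous $S$, it follows that

$$\|x-S(y,z)\|_{L^2(\bar\alpha_n)}\to\|T-S\|_{L^2(\mu)} .$$

The $(y,z)$-marginal of $\bar\alpha_n$ is $\mu$. Hence $\limsup_n\|x-T\|_{L^2(\bar\alpha_n)}\le2\|T-S\|_{L^2(\mu)}$, which can be made arbitrarily small. The final assertion of the corollary follows because $(Y_1,T(Y_1,Z_1))$ has law $P_{Y,X}$.

ii) ⇒ iii). By ii) and (5), $\bar\alpha_n\to\alpha^{\rm opt}$. Since $T(y,\cdot)$ is monotone, the map

$$(t,y,z)\mapsto\big(t,y,(1-t)z+tT(y,z)\big)$$

is injective on a set of full measure. So some Borel field has zero loss under $\alpha^{\rm opt}$. Approximate this field in $L^2$ by a bounded continuous one. For either choice of $\hat Y$, the loss of the approximation under $\bar\alpha_n$ converges to its loss under $\alpha^{\rm opt}$, which is arbitrarily small.

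iii) ⇒ i). Suppose that $\beta_nn^{-2/d}$ is bounded below along a subsequence. By (5), (8) and Lebesgue's differentiation theorem, there are $L$ and $C$ such that, along this subsequence, the event

$$\Omega_n:=\big\{\|Y_1-Y_{\sigma(1)}\|\le L\beta_n^{-1/2},\ N_n(L)\le C\big\}$$

has probability at least $1/2$.

For $(t,Z,X)\sim U([0,1])\otimes P_Z\otimes\nu_y$ and $X_t=(1-t)Z+tX$, define

$$w_\varepsilon(y):=\mathbb E\sup_{a\in\mathbb R^m}\mathbb P\big(\|X-a\|<\varepsilon\mid t,X_t\big).$$

Since $P_Z$ has a density, the conditional law of $X$ is absolutely continuous with respect to $\nu_y$, and hence atomless. By dominated convergence, we can fix $\varepsilon>0$ with $C\,\mathbb Ew_\varepsilon(Y)\le1/4$.

Let $v$ be any Borel field. We have $x=x_t+(1-t)(x-z)$. So a velocity error below $\varepsilon$ implies that $x_t+(1-t)v_t(\hat y,x_t)$ lies within $\varepsilon$ of $x$. Given the labels, this has probability at most $w_\varepsilon(Y_j)$ for each fixed pair $(Z_i,X_j)$.

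The conditions defining $\Omega_n$ select pairs $(i,j)$ through the labels alone, and they admit at most $C$ sources $i$ for each target $j$. By symmetry and a union bound, the probability that $\Omega_n$ occurs with velocity error below $\varepsilon$ is at most $C\,\mathbb Ew_\varepsilon(Y)\le1/4$. Hence $\mathcal L_n\ge\varepsilon^2/4$ along the subsequence. ∎
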